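# Personalized Empirical Risk Minimization without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized Empirical Risk Minimization (PERM) selects the collaborators of each client by comparing gradients at the global optimum. Its known guarantees assume strongly convex losses with bounded gradients. We show that the gradient bound can be dropped and that strong convexity has an exact replacement. Suppose the Hessians range over a compact convex set and each client draws $T$ stochastic gradients. The mixing weights can be learned with squared error $1/T$ if and only if this set fits inside a **polytope of positive semidefinite matrices**. The equivalence is exact for quadratic losses, and holds up to logarithms for general losses when the set is semialgebraic. The condition covers strongly convex losses and all smooth convex empirical risks of linear models. Without it, every exponent in $[1/2,1)$ occurs. Over all smooth convex losses, the personalized models converge at the optimal rate $T^{-1/4}$, the square root of the usual convex rate.

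## 1 Introduction

Federated clients with different data distributions must decide whose data is worth using. Even et al. [2] analyze this choice when bounds on the discrepancies between clients are supplied. Other methods compare gradients along the training trajectories [3, 4], or at a stationary point of the average loss [5]. PERM, introduced by Deng, Kamani, Mahdavinia and Mahdavi [1], is of the last kind. It turns gradient dissimilarities at the global optimum into mixing weights, and then minimizes one weighted loss per client.

The analysis in [1] rests on strong convexity. It first bounds the distance to the global optimum, and then transfers this bound to the weights and the models, with constants that depend on heterogeneity and on a gradient bound. Related work on solving many weighted problems assumes strong convexity too [6]. Without it the optimum need not be unique, and bilevel problems with a merely convex lower level are intractable in general [7]. Yet even the logistic loss in the experiments of [1] is not globally strongly convex. This raises the question: *"Which curvature condition does PERM actually need, and what is the best rate when that condition fails?"*

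We answer both parts. The weights depend on the individual client gradients, while an optimizer controls only their average. The difficulty is that large individual errors can cancel in this average. Our main result, Theorem 3, shows that cancellation is bounded exactly when the Hessians can be enclosed in a polytope of positive semidefinite (PSD) matrices. Theorem 2 determines the statistical rate of the weights for every curvature set, using one algorithm that does not know the set. Theorem 1 treats all smooth convex losses and includes the optimal dependence on communication rounds.

Several ingredients have earlier sources. The sufficiency half of the matrix statement is the bound on scaled projections of Dikin, Stewart and Todd [8–10], extended to combinations of PSD matrices in [11]. Motzkin and Wasow [12] enclosed uniformly positive definite matrices in finitely generated cones. We know of no earlier necessity result. The algorithm for Theorem 2 is a variant of recursive regularization [13, 14], and measuring difficulty by a modulus of continuity follows [15]. The lower bound on rounds adapts the chains of [16, 17]; related bounds for saddle-point problems appear in [18].

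## 2 PERM over a Curvature Set

There are $N\ge3$ clients, each with $n$ samples and a loss $f_j:\mathbb R^d\to\mathbb R$. Let $F=\frac1N\sum_j f_j$, let $w^*$ minimize $F$, and put $g_j^*=\nabla f_j(w^*)$. For a regularization parameter $\lambda>0$, write $b=\sqrt{\lambda/n}$. The weights of client $i$ are

$$
\alpha_i^*=\arg\min_{\alpha\in\Delta_N}\ \sum_j\alpha(j)\|g_j^*-g_i^*\|^2+b^2\|\alpha\|^2, \tag{W}
$$

where $\Delta_N$ is the simplex. Its personalized problem is

$$
\min_{v\in\mathcal W}\Phi(\alpha_i^*,v),\qquad \Phi(\alpha,v)=\sum_j\alpha(j)f_j(v),\qquad \mathcal W=\{v:\|v\|\le D\}. \tag{PERM}
$$

**Assumption 1 (Curvature set).** $\mathcal C$ is a nonempty compact convex set of matrices $0\preceq A\preceq LI$. For all $j,w,w'$, some $A\in\mathcal C$ satisfies $\nabla f_j(w)-\nabla f_j(w')=A(w-w')$.

This holds whenever $\nabla f_j$ is Lipschitz and $\nabla^2f_j\in\mathcal C$ almost everywhere: mollify, integrate along the segment, and pass to the limit. The smoothness and strong convexity assumption of [1] is the case $\mathcal C=\{\mu I\preceq A\preceq LI\}$.

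**Assumption 2 (Bounded variance).** Each query to client $j$ returns a fresh unbiased estimate of $\nabla f_j$ with variance at most $\delta^2$.

**Assumption 3 (Bounded solution).** Some minimizer $w^*$ of $F$ over $\mathbb R^d$ lies in $\mathcal W$.

Summing the standard inequality for smooth convex functions over the clients gives

$$
\sum_j\|\nabla f_j(w)-g_j^*\|^2\le 2LN\,\big(F(w)-F(w^*)\big). \tag{1}
$$

In particular, (W) does not depend on which minimizer is chosen.

An algorithm may be randomized and runs for $R\ge4N$ rounds. In each round every client makes $K$ queries, which may depend on its own answers and on all answers from earlier rounds. Put $T=KR$. The outputs are $\hat\alpha_i$ and $\hat v_i\in\mathcal W$. We study the minimax risks

$$
\mathcal R_\alpha=\inf\sup\max_i\mathbb E\|\hat\alpha_i-\alpha_i^*\|^2,\qquad
\mathcal R_v=\inf\sup\max_i\mathbb E\Big[\Phi(\alpha_i^*,\hat v_i)-\min_{\mathcal W}\Phi(\alpha_i^*,\cdot)\Big].
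$$

The infimum is over algorithms, and the supremum is over losses and oracles satisfying Assumptions 1–3. No bound on gradients or heterogeneity is imposed. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\log T$.

## 3 Optimal Rates without Strong Convexity

We begin with the largest curvature set, then treat an arbitrary one, and finally identify the sets that admit the fast rate. Proofs are in the appendices.

### 3.1 Warmup: all smooth convex losses

**Stage 1: Mixing weights.** Run accelerated minibatch SGD on $F$ for $\lfloor R/4\rfloor$ rounds to obtain $\hat w$. For another $\lfloor R/4\rfloor$ rounds, each client averages its stochastic gradients at $\hat w$ to obtain $\hat g_j$. The server solves (W) with $\hat g_j$ in place of $g_j^*$.

**Stage 2: Personalized models.** Run $\lfloor R/(2N)\rfloor$ epochs of the cyclic shuffling of [1], keeping each query point fixed during an epoch. In round $k$ of an epoch, client $i+k \bmod N$ evaluates $K$ gradients for model $i$. An epoch thus yields an unbiased gradient of every $\Phi(\hat\alpha_i,\cdot)$ with variance at most $\delta^2/K$. Each model then takes one accelerated step on $\mathcal W$.

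**Theorem 1.** *Let $\mathcal C=\{0\preceq A\preceq LI\}$, suppose $\delta\sqrt{N/T}\le LD$, and put*

$$
\mathcal E_0^2=\frac{NL^2D^2}{R^2}+LD\delta\sqrt{\frac NT}.
$$

*The algorithm above gives*

$$
\mathcal R_\alpha\le C\frac{N\mathcal E_0^2}{b^2},\qquad \mathcal R_v\le C\Big(1+\frac{LD}b\Big)ND\,\mathcal E_0 .
$$

*If $\mathcal E_0\le b/(25N)$, $N\ge1000$ and $d$ is large enough, then $\mathcal R_\alpha\ge cN\mathcal E_0^2/b^2$ and $\mathcal R_v\ge cND\,\mathcal E_0$.*

PERM is therefore solvable without strong convexity, at the rate $R^{-1}+T^{-1/4}$. With known weights, Stage 2 would achieve $R^{-2}+T^{-1/2}$. The next results explain this loss for every $N\ge3$.

### 3.2 One algorithm for every curvature set

**Definition 1 (Cancellation modulus).** For $\eta\ge0$,

$$
\omega(\eta)=\max\big\{\|(A-B)x\|:\ A,B\in\mathcal C,\ \|x\|\le D,\ \|(A+(N-1)B)x\|\le N\eta\big\}.
$$

Here $x$ is a displacement from $w^*$, $A$ is the curvature of one client, and $B$ is the average curvature of the others. Scaling $x$ shows that $\omega(\eta)/\eta$ is nonincreasing. A feasible triple satisfies $\|Ax\|^2\le Lx^\top Ax\le LN\eta\|x\|$, and likewise for $B$. Hence

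$$
\omega(\eta)\le2\sqrt{NLD\eta}. \tag{2}
$$

To exploit a small modulus we need $\|\nabla F(\hat w)\|$ to be small. We therefore compute $\hat w$ as follows and leave the rest of the method unchanged.

> **Algorithm 1 (Proximal continuation).** Put $J=1+\lceil\log_2R\rceil$ and $\bar\eta=C_0\big(LD/R^2+\delta\sqrt{J/(NT)}\big)$, where $C_0$ is a large absolute constant. Set $w_0=0$. If $\bar\eta\ge LD$, return $w_0$. Otherwise, for $k=1,2,\dots$:
>
> 1. Set $\mu_k=4^{k-1}\bar\eta/D$, and let $x_k$ denote the minimizer of $F+\frac{\mu_k}2\|\cdot-w_{k-1}\|^2$.
> 2. Use restarted accelerated minibatch SGD to find $w_k$ with $\mathbb E\|w_k-x_k\|^2\le(\bar\eta/\mu_k)^2$.
> 3. If $\mu_k\ge L$, return $w_k$.

**Theorem 2.** *Let $\eta_0=LD/R^2+\delta/\sqrt{NT}$ and $\mathcal E=\omega(\eta_0)+\delta/\sqrt T$. For every $\mathcal C$, the method with Algorithm 1 gives*

$$
\mathcal R_\alpha\le CJ^3\frac{N\mathcal E^2}{b^2},\qquad
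\mathcal R_v\le CJ^{3/2}\Big(1+\frac{LD}b\Big)ND\,\mathcal E+C\frac{N^2LD^2}{R^2}.
$$

*If $LD/R^2\le\delta/\sqrt{NT}$ and $\mathcal E\le b/(25N)$, then $\mathcal R_\alpha\ge cN\mathcal E^2/b^2$, already for quadratic losses.*

The part of the lower bound involving $\omega$ uses two instances with identical differences $f_i-f_j$. It therefore persists when dissimilarities can be evaluated exactly, as they are in [1].

### 3.3 The exact condition

**Definition 2 (Polytope condition).** $\mathcal C$ satisfies the *polytope condition* if it is contained in the convex hull of finitely many PSD matrices.

The set $\mathcal C$ need not itself be a polytope, and it may contain singular matrices.

**Theorem 3.** *The following are equivalent.*

- *(a) $\mathcal C$ satisfies the polytope condition.*
- *(b) There is $\chi<\infty$ such that $\|Ax\|\le\chi\|(A+B)x\|$ for all $x$ and all $A,B$ in the cone generated by $\mathcal C$.*
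- *(c) $\omega(\eta)=O(\eta)$ as $\eta\to0$.*

The main step is (b)⇒(a). Near a singular matrix $A_0$, adding a large multiple of $A_0$ transfers (b) to the kernel of $A_0$, where induction supplies finitely many generators. The same limit controls the off-diagonal blocks, which lets us lift these generators to $\mathbb R^d$.

**Corollary 1.** *Fix $\mathcal C,N,K,L,D,b$ and $\delta>0$, and let $R\to\infty$.*

*(i) Under the polytope condition, $\mathcal R_\alpha=\tilde O(1/T)$, and $\mathcal R_\alpha=O(1/T)$ for quadratic losses. If the condition fails, then $T\mathcal R_\alpha\to\infty$, even for quadratic losses.*

*(ii) The rates are as follows. In the last row, $\nu\in[1/2,1)$ is determined by $\omega(\eta)=\Theta(\eta^\nu)$.*

| Curvature set | $\mathcal R_\alpha$ | $\mathcal R_v$ |
|---|---|---|
| No singular matrix | $\tilde\Theta(T^{-1})$ | $\tilde\Theta(T^{-1})$ |
| Polytope condition, with a singular matrix | $\tilde\Theta(T^{-1})$ | $\tilde\Theta(T^{-1/2})$ |
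| Semialgebraic, polytope condition fails | $\tilde\Theta(T^{-\nu})$ | $\tilde\Theta(T^{-\nu/2})$ |

Strong convexity is thus needed only for the $1/T$ rate of the models. The polytope condition decides whether the weights have the fast rate, and whether PERM attains the ordinary convex rate.

## 4 Examples

**Strongly convex losses.** For $\mathcal C=\{\mu I\preceq A\preceq LI\}$, feasibility forces $\|x\|\le\eta/\mu$. With $\kappa=L/\mu$, this gives

$$
\omega(\eta)\le\min\{\kappa,\,2\sqrt{N\kappa}\}\,\eta .
$$

The distance-based argument of [1] corresponds to the first factor. The second is smaller for ill-conditioned losses.

**Empirical risks of linear models.** Fix a finite set of feature vectors $a_k$. Let each $f_j$ be an average of terms $\ell(\langle a_k,w\rangle,y_k)$ with $\ell$ smooth and convex in its first argument. The Hessians lie in the cone generated by the matrices $a_ka_k^\top$, so the polytope condition holds. This includes logistic, Huber and squared hinge losses. The constant $\chi$ depends only on the features, and not on $\ell$ or $D$. It can be large when features are nearly dependent.

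**A continuum of features.** Rank-one matrices span extreme rays of the PSD cone, so a PSD polytope meets only finitely many such rays. The condition therefore fails if $\mathcal C$ contains rank-one matrices in infinitely many directions.

**Every intermediate rate.** For $1\le p<2$, let

$$
\mathcal C_p=\left\{\begin{pmatrix}1&t\\t&s\end{pmatrix}:\ |t|^p\le s\le\tfrac14\right\}.
$$

This set has exactly one singular matrix. We claim that $\omega(\eta)=\Theta(\eta^{1/p})$.

For the lower bound, take $x=(0,D)$ and $s=t^p=\eta/D$ in both matrices, with off-diagonal entries $t$ in $A$ and $-t/(N-1)$ in $B$.

For the upper bound, let $\bar s,\bar t$ be the entries of $(A+(N-1)B)/N$. Feasibility gives $(\bar s-\bar t^2)|x_2|\le2\eta$, and $\bar t^2\le4^{1-2/p}\bar s$. Thus both matrices satisfy $s|x_2|\le N\bar s|x_2|=O(\eta)$, and so $|tx_2|=O(\eta^{1/p})$. Finally $|x_1|\le\eta+|\bar tx_2|$, which proves the claim.

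By Theorem 2, $\mathcal R_\alpha=\tilde\Theta(T^{-1/p})$. A single point of tangency with the boundary of the PSD cone is enough to lose the fast rate.

## 5 Discussion & Conclusion

The gradient bound of [1] is unnecessary, and for the weights, strong convexity should be replaced by the polytope condition. Convexity cannot simply be dropped. If $f_1=w^2$, $f_2=-w^2$ and the other losses vanish, then every point minimizes $F$ and (W) depends on the point chosen.

The results have some limits. They are worst-case statements over a class of losses, and they concern optimization of PERM rather than its generalization error. Assumption 3 makes the domain constraint inactive at $w^*$. The upper bounds of Theorem 1 also allow an active constraint, since (1) remains valid on $\mathcal W$. We have not determined the exact logarithmic factors, the need for the factor $1+LD/b$, or the optimal number of rounds for each curvature set.

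## A Technical Lemmas

We use the following guarantee for accelerated SGD [19]. Let $\phi$ be convex and $L'$-smooth, with minimizer $x^*$ on a closed convex set. Given unbiased gradients of variance at most $\sigma^2$ and a parameter $\gamma\ge2L'$, $t$ steps from $x_0$ have expected gap at most $C(\gamma\|x_0-x^*\|^2/t^2+\sigma^2t/\gamma)$. If $\mathbb E\|x_0-x^*\|^2\le\rho^2$, tuning $\gamma$ gives

$$
C\big(L'\rho^2/t^2+\sigma\rho/\sqrt t\big). \tag{3}
$$

If $\phi$ is $\mu$-strongly convex, then $C(\sqrt{L'/\mu}+\sigma^2/(\mu\rho)^2)$ steps give gap at most $\mu\rho^2/8$, which halves $\rho$. Restarting from $\rho_0\ge\rho$ therefore reaches expected gap $\mu\rho^2/2$, and root mean square distance $\rho$, within

$$
C\Big(\sqrt{L'/\mu}\,\log(2\rho_0/\rho)+\sigma^2/(\mu\rho)^2\Big) \tag{4}
$$

steps.

**Lemma 1 (From gradients to weights and models).** *Suppose $\mathcal E\ge\delta/\sqrt T$ and $\mathbb E\|(\hat g_j-\hat g_i)-(g_j^*-g_i^*)\|^2\le\mathcal E^2$ for all $i,j$. Then the weight risk is at most $2N\mathcal E^2/b^2$, and the model risk of Stage 2 is at most*

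$$
C(1+LD/b)ND\,\mathcal E+CN^2LD^2/R^2 .
$$

*If the losses are $\mu$-strongly convex and Stage 2 is restarted, the model risk is $O(\mathcal E^2+1/T)$ when all parameters but $R$ are fixed.*

*Proof.* Fix $i$. Let $y_j=\|g_j^*-g_i^*\|$ and $\hat y_j=\|\hat g_j-\hat g_i\|$, so that $\mathbb E\|\hat y-y\|^2\le N\mathcal E^2$.

The optimality conditions of (W) read $\alpha_i^*(j)=(\tau-y_j^2)_+/(2b^2)$ for some $\tau$. Since $y_i=0$ and $\alpha_i^*(i)\le1$, we have $\tau\le2b^2$. Replacing $y_j^2$ by $\min\{y_j^2,2b^2\}$ therefore changes nothing. So $\alpha_i^*$ is the projection onto $\Delta_N$ of the vector with entries $-\min\{y_j^2/(2b^2),1\}$, and the same holds for $\hat\alpha_i$ with $\hat y$. Hence $\xi=\hat\alpha_i-\alpha_i^*$ satisfies

$$
\|\xi\|\le\sqrt2\,\|\hat y-y\|/b .
$$

This proves the first claim.

If $\xi_j\ne0$, then $\min\{y_j,\hat y_j\}\le\sqrt2b$. For such $j$ and $v\in\mathcal W$,

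$$
\|\nabla f_j(v)-\nabla f_i(v)\|\le\sqrt2b+|\hat y_j-y_j|+2LD .
$$

Since $\sum_j\xi_j=0$ and $\|\xi\|\le\sqrt2$, the function $\sum_j\xi_jf_j$ is Lipschitz on $\mathcal W$ with constant $\Lambda=4\sqrt N(1+LD/b)\|\hat y-y\|$.

Let $G$ and $\hat G$ be the gaps of $\hat v_i$ for the true and estimated weights, and let $v_i^*$ solve (PERM). Then $G\le\hat G+\Lambda\|\hat v_i-v_i^*\|$. By (3),

$$
\mathbb E\hat G\le C\big(N^2LD^2/R^2+\delta D\sqrt{N/T}\big).
$$

Together with $\|\hat v_i-v_i^*\|\le2D$, this proves the second claim. Under strong convexity, $\|\hat v_i-v_i^*\|\le\sqrt{2G/\mu}$, so $G\le2\hat G+2\Lambda^2/\mu$. Now (4) proves the third. ∎

The next lemma turns uncertainty about gradients into lower bounds. Fix $\sigma\in\{-1,0,1\}^N$ with $\sigma_1=0$, $\sum_j\sigma_j=0$ and at most two zero entries. It has at least $N/4$ entries of each sign. To *shift* an instance along a unit vector $u$ means to add $\frac b2\sigma_j\langle u,w\rangle$ to each $f_j$. This preserves $F$ and Assumptions 1–3.

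**Lemma 2 (Two instances).** *Consider two instances $f^\pm$, with global minimizers $w^\pm$ and $h_j^\pm=\nabla f_j^\pm(w^\pm)-\nabla f_1^\pm(w^\pm)$. Suppose that $0<\epsilon\le b/(25N)$ and*

$$
\pm\langle u,h_j^\pm\rangle\ge\epsilon,\qquad\|h_j^\pm\|\le5\epsilon\qquad(j\ge2).
$$

*Suppose also that the outputs of an algorithm on the two shifted instances are within total variation distance $1/2$. Then its worse weight risk is at least $N\epsilon^2/(64b^2)$. For any $p^\pm\in\mathcal W$, its worse model risk is at least*

$$
\frac14\Big[\frac{N\epsilon}8\langle u,p^+-p^-\rangle-N\sum_\pm\big(F^\pm(p^\pm)-F^\pm(w^\pm)\big)-44\epsilon D\Big]. \tag{5}
$$

*The last term can be omitted if $h_j^\pm=\pm e$ for all $j\ge2$ and $\langle e,p^+-p^-\rangle\ge0$.*

*Proof.* By Le Cam's argument, the worse risk is at least a quarter of the smallest sum of the two errors of a common output. We bound these sums for client 1.

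*Weights.* After the shift, the dissimilarities of client 1 are

$$
\zeta_j^\pm=\tfrac{b^2}4\sigma_j^2+b\sigma_j\langle u,h_j^\pm\rangle+\|h_j^\pm\|^2 .
$$

The last two terms have total magnitude at most $6b\epsilon$. With $\bar\zeta^\pm$ the average over $j$, put

$$
\alpha^\pm(j)=\frac1N+\frac{\bar\zeta^\pm-\zeta_j^\pm}{2b^2}\ \ge\ \frac3{4N}-\frac{6\epsilon}b>0 .
$$

These vectors satisfy the optimality conditions of (W), so they are the weights.

When $\sigma_j\ne0$, we have $\sigma_j(\zeta_j^+-\zeta_j^-)\ge2b\epsilon-25\epsilon^2\ge b\epsilon$. Two entries of $\alpha^+-\alpha^-$ with opposite $\sigma_j$ therefore differ by at least $\epsilon/b$. There are at least $N/4$ disjoint such pairs, so $\|\alpha^+-\alpha^-\|^2\ge N\epsilon^2/(8b^2)$. The two squared errors of any output sum to at least half of this.

*Models.* The client gradients at $w^\pm$ sum to zero. The gradient of the personalized objective there is thus

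$$
\gamma^\pm=\sum_j\big(\alpha^\pm(j)-\tfrac1N\big)\big(\tfrac b2\sigma_ju+h_j^\pm\big)=\mp\Gamma^\pm u+r^\pm,
$$

where

$$
\Gamma^\pm=\pm\tfrac14\sum_j\sigma_j^2\langle u,h_j^\pm\rangle\ge\frac{N\epsilon}8,\qquad
r^\pm=\sum_j\big(\alpha^\pm(j)-\tfrac1N\big)h_j^\pm-\frac u{4b}\sum_j\sigma_j\|h_j^\pm\|^2 .
$$

In particular $\|r^\pm\|\le11\epsilon$. At $p^\pm$, the excesses of the client losses over their tangents at $w^\pm$ are nonnegative and sum to $N(F^\pm(p^\pm)-F^\pm(w^\pm))$. By convexity, the gap of any $v\in\mathcal W$ satisfies

$$
G^\pm(v)\ge\langle\gamma^\pm,v-p^\pm\rangle-N\big(F^\pm(p^\pm)-F^\pm(w^\pm)\big). \tag{6}
$$

Consequently

$$
G^\pm(v)+N\big(F^\pm(p^\pm)-F^\pm(w^\pm)\big)+22\epsilon D\ \ge\ \pm\Gamma^\pm\langle u,p^\pm-v\rangle .
$$

The left side is nonnegative, so $\Gamma^\pm$ can be replaced by $N\epsilon/8$. Adding the two inequalities proves (5).

In the special case, $\Gamma^+=\Gamma^-$ and $r^\pm=\mp\vartheta e$, where $\vartheta=\bar\zeta^+/(2b^2)=\bar\zeta^-/(2b^2)\ge0$. Add the two inequalities (6) directly. The terms $r^\pm$ contribute $\vartheta\langle e,p^+-p^-\rangle\ge0$. ∎

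**Lemma 3 (Quadratic instances).** *Let $\delta>0$. The following bounds hold for quadratic losses.*

*(a) Let $(A,B,x)$ be feasible in Definition 1 for $\eta=\delta/(2\sqrt{NT})$, and let $e=(B-A)x$. If $\|e\|\le b/(25N)$, then*

$$
\mathcal R_\alpha\ge\frac{N\|e\|^2}{128b^2},\qquad\mathcal R_v\ge\frac{N\|x\|}{32}\big(\|e\|-32\eta\big).
$$

*(b) If $\epsilon=\delta/(2\sqrt T)\le b/(25N)$, then for all $A\in\mathcal C$ and nonzero $x\in\mathcal W$,*

$$
\mathcal R_\alpha\ge\frac{N\epsilon^2}{64b^2},\qquad\mathcal R_v\ge\frac N4\Big(\frac{\epsilon\|x\|}4-x^\top Ax\Big).
$$

*Proof.* (a) Assume $e\ne0$, and put $z=(A+(N-1)B)x/N$. Then $z\neq0$, since $\omega(0)=0$. Define

$$
f_1^\pm(w)=\tfrac12w^\top Aw\mp\langle z,w\rangle,\qquad f_j^\pm(w)=\tfrac12w^\top Bw\mp\langle z,w\rangle\quad(j\ge2).
$$

Here $w^\pm=\pm x$ and $h_j^\pm=\pm e$. Let the noise be Gaussian with variance $\delta^2$ along $z$. After any common shift, the transcripts have Kullback–Leibler divergence at most $2NT\eta^2/\delta^2=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

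Choose $x'\in\{x,-x\}$ with $\langle e,x'\rangle\ge0$, and let $u$ bisect the angle between $e$ and $x'$. Apply the special case of Lemma 2 with $\epsilon=\|e\|/\sqrt2$ and $p^\pm=\pm x'$. We have $\langle u,p^+-p^-\rangle\ge\sqrt2\|x\|$, and each gap of $F^\pm$ in (5) is at most $2\eta\|x\|$.

(b) Let $u=x/\|x\|$ and

$$
f_j^\pm(w)=\tfrac12w^\top Aw\pm\epsilon\big(\tfrac1N-\mathbf 1_{j=1}\big)\langle u,w\rangle,
$$

with Gaussian noise along $u$. Then $w^\pm=0$, $h_j^\pm=\pm\epsilon u$, and the divergence is at most $2T\epsilon^2/\delta^2=1/2$. Apply the special case of Lemma 2 with $p^\pm=\pm x$. ∎

## B Proof of Theorem 1

**Upper bounds.** By (3), $\mathbb E[F(\hat w)-F(w^*)]\le C(LD^2/R^2+\delta D/\sqrt{NT})$. By (1), each $\nabla f_j(\hat w)$ has mean squared error at most $C\mathcal E_0^2$. Estimating it adds $C\delta^2/T\le C\mathcal E_0^2$. Now apply Lemma 1, noting that $N^2LD^2/R^2\le ND\mathcal E_0$.

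**Lower bound for the noise term.** Let $\eta=\delta/(2\sqrt{NT})$ and $\sin^2\theta=N\eta/(2LD)\le1/4$. In two coordinates take

$$
a_\pm=(\sin\theta,\pm\cos\theta),\qquad A=La_+a_+^\top,\qquad B=\tfrac L{N-1}a_-a_-^\top,\qquad x=(D,0).
$$

Then $\|(A+(N-1)B)x\|=N\eta$ and $\frac12\sqrt{NLD\eta}\le\|(A-B)x\|\le\mathcal E_0$. The lower estimate is at least $N\eta/2\ge64\eta$. Lemma 3(a) gives both bounds for this term.

**Lower bound for the round term.** We use exact gradients and hide a sign $s=\pm1$ in the middle of a chain.

*Step 1: a quadratic chain.* Let $m=2R+1$, and let $q_0,\dots,q_m,y,y'$ be orthonormal. Define links $e_l=q_l-q_{l-1}$ for $1\le l\le m$, except that $e_{R+1}=q_{R+1}-sq_R$. Put

$$
\beta=\frac{NL}{20},\qquad\theta^2=\frac N{40m}<\frac1{320},\qquad\theta'=\sqrt{1-\theta^2},\qquad a=\frac D{8\sqrt{m+1}} .
$$

The first two losses are

$$
f_1=\tfrac L2\langle\theta q_m+\theta'y,w\rangle^2-\tfrac{\beta a}m\langle q_0,w\rangle,\qquad f_2=\tfrac L2\langle\theta q_m-\theta'y,w\rangle^2 .
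$$

Split the other clients into two teams of size at least $N/5$. One team shares $\frac\beta2\sum_{l\text{ odd}}\langle e_l,w\rangle^2$ equally, and the other shares the corresponding sum over even $l$. Links of the same parity are orthogonal, so these clients are $L/2$-smooth.

On $U=\operatorname{span}(q_0,\dots,q_m,y)$ the average loss is strongly convex. Since $2L\theta^2=\beta/m$, its minimizer $w^s$ has $y$-coordinate zero and $q_l$-coordinate $a(2-l/m)$, multiplied by $s$ when $l>R$. Thus $\|w^s\|\le D/4$.

Put $\epsilon=L\theta a/2$, so that $c\sqrt N LD/R\le\epsilon\le\mathcal E_0$. At $w^s$, the gradients of clients 1 and 2 have $y$-coordinates $2s\theta'\epsilon$ and $-2s\theta'\epsilon$, and norms at most $2.3\epsilon$ and $2\epsilon$. Every other gradient has $y$-coordinate zero and norm at most $La\sqrt{m+1}/(4m)\le2\epsilon$. For $u=(y'-y)/\sqrt2$ we obtain

$$
s\langle u,h_j^s\rangle\ge1.4\epsilon,\qquad\|h_j^s\|\le4.3\epsilon\qquad(j\ge2). \tag{7}
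$$

*Step 2: making links invisible.* For a small $\iota>0$, replace each $\frac12\langle e_l,w\rangle^2$ by

$$
\tfrac12\psi_l(w)_+^2+\iota\|w\|^2,\qquad\psi_l(w)=|\langle e_l,w\rangle|-\iota\|w\| .
$$

This function has a Lipschitz gradient. Where $\psi_l>0$, its Hessian is

$$
\nabla\psi_l\nabla\psi_l^\top-\frac{\iota\psi_l}{\|w\|}\Big(I-\frac{ww^\top}{\|w\|^2}\Big)+2\iota I .
$$

This matrix is within $O(\iota)$ of $e_le_l^\top$, and it is PSD because $\psi_l\le\sqrt2\|w\|$. Almost everywhere else the Hessian is $2\iota I$. For small $\iota$, all losses are therefore convex and $L$-smooth.

The new average loss is convex and invariant under reflection across $U$, so its minimizer on $U$ is a global minimizer. As $\iota\to0$, this minimizer and its client gradients converge to those of Step 1, independently of $d$. Fix $\iota$ small. By the slack in (7), the hypotheses of Lemma 2 on $h_j^s$ still hold.

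Take $p^s=w^s+sDy'/2$. Then $\langle u,p^+-p^-\rangle\ge0.7D$, and the gaps of $F^s$ at $p^s$ are as small as we wish. For $N\ge1000$, (5) is at least $cN\epsilon D$.

*Step 3: hiding the sign.* Fix an algorithm, and fix $q_0,q_m,y,y'$, which determines the shift. Draw $q_1,\dots,q_{m-1}$ as independent normalized random sign vectors on disjoint blocks of $d_0$ new coordinates.

Consider a truncated oracle that, in round $r$, omits the terms $\frac12(\psi_l)_+^2$ for $r+1\le l\le m-r$. It always omits link $R+1$, so its transcript does not depend on $s$.

An omitted link of a client shares no vector $q_l$ with a link used in an earlier round, or with another link of that client. Under the truncated oracle, the client's query $w$ is therefore independent of both vectors of the link. Chebyshev's inequality gives $\Pr(\psi_l(w)>0)\le2/(\iota^2d_0)$.

Take a union bound over queries, links and signs. For large $d_0$, both true transcripts equal the truncated one with probability at least $1/2$. By averaging, this also holds for some fixed choice of the vectors. For that choice the total variation distance is at most $1/2$, and Lemma 2 completes the proof. ∎

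## C Proof of Theorem 2

Write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. We first show that Algorithm 1 uses at most $R/4$ rounds and returns $\hat w$ with

$$
\|\nabla F(\hat w)\|_{L^2}\le5J\bar\eta,\qquad\|\hat w-w^*\|_{L^2}\le3D. \tag{8}
$$

This is immediate if $\bar\eta\ge LD$. Otherwise there are at most $J$ stages, and $\mu_k<4L$ in each.

Put $x_0=w^*$ and $z_k=\nabla F(x_k)$. Since $x_{k+1}=w_k-z_{k+1}/\mu_{k+1}$, monotonicity of $\nabla F$ gives

$$
\big\langle z_{k+1}-z_k,\ \mu_{k+1}(w_k-x_k)-z_{k+1}\big\rangle\ge0 .
$$

So $z_{k+1}$ lies in the ball whose diameter joins $z_k$ to $\mu_{k+1}(w_k-x_k)$. It follows that $\|z_{k+1}\|\le\|z_k\|+\mu_{k+1}\|w_k-x_k\|$, and by induction $\|z_k\|_{L^2}\le4k\bar\eta$.

Stage $k$ thus starts at root mean square distance at most $4k\bar\eta/\mu_k$ from $x_k$. One round gives a gradient with variance at most $\delta^2/(NK)$. By (4), the total number of rounds is at most

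$$
C\sum_k\Big(2^{-k}\sqrt{LD/\bar\eta}\,\log(8k)+\frac{\delta^2}{NK\bar\eta^2}\Big)\le\frac{CR}{\sqrt{C_0}}\le\frac R4 .
$$

At the last stage $\mu_k\ge L$, so $\|\nabla F(w_k)\|_{L^2}\le4k\bar\eta+\bar\eta$. Proximal maps are nonexpansive and fix $w^*$, so $\|w_k-w^*\|_{L^2}\le D+\sum_l\bar\eta/\mu_l\le3D$. This proves (8).

Now let $x=\hat w-w^*$, and write $\nabla f_j(\hat w)-g_j^*=A_jx$ with $A_j\in\mathcal C$. Let $B_j\in\mathcal C$ be the average of the other $N-1$ matrices. Then

$$
(A_j+(N-1)B_j)x=N\nabla F(\hat w),\qquad A_jx-\nabla F(\hat w)=\tfrac{N-1}N(A_j-B_j)x. \tag{9}
$$

Put $Z=\max\{\|\nabla F(\hat w)\|/\eta_0,\ \|x\|/D\}$. If $x\ne0$, then $x/Z$ is feasible for $\omega(\eta_0)$. Hence $\|(A_j-A_i)x\|\le2Z\omega(\eta_0)$ for all $i,j$. By (8), $\mathbb EZ^2\le CJ^3$. Estimating the gradients adds mean squared error $C\delta^2/T$, and Lemma 1 gives the upper bounds.

For the lower bound, $\eta=\delta/(2\sqrt{NT})$ satisfies $\eta_0/4\le\eta\le\eta_0$. Thus $\omega(\eta_0)/4\le\omega(\eta)\le\mathcal E$. Apply Lemma 3(a) to a maximizing triple, and combine it with Lemma 3(b). ∎

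## D Proof of Theorem 3

Since $\mathcal C$ is bounded, (a) is equivalent to containment in a cone generated by finitely many PSD matrices. Indeed, the part of such a cone with trace at most $dL$ is a polytope. By spectral decomposition, the generators may be taken to be $a_ka_k^\top$ with unit vectors $a_k$.

**(a)⇒(b).** This direction is known [8–11]; we include a short proof. For a given $x$, consider the vectors $\operatorname{sign}\langle a_k,x\rangle\,a_k$ with $\langle a_k,x\rangle\ne0$. They lie in an open half-space, so their convex hull misses the origin. Only finitely many such sets occur. Hence all these hulls are at distance at least some $\rho>0$ from the origin.

If $A=\sum_ks_ka_ka_k^\top$ and $B=\sum_kt_ka_ka_k^\top$ with $s_k,t_k\ge0$, then

$$
\|(A+B)x\|\ge\rho\sum_k(s_k+t_k)|\langle a_k,x\rangle|\ge\rho\|Ax\| .
$$

**(b)⇒(c).** Apply (b) to $A$ and $(N-1)B$ in both orders. This gives $\omega(\eta)\le2\chi N\eta$.

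**(c)⇒(b).** By scaling $x$, there is $M$ such that

$$
\|(A-B)x\|\le\frac MN\|(A+(N-1)B)x\|\qquad\text{for all }A,B\in\mathcal C\text{ and all }x. \tag{10}
$$

Let $A,B\in\mathcal C$, let $s,t\ge0$ with $s+t=1$, and put $H=sA+tB$ and $r=\min\{s,t\}$. The matrices $H+r(A-B)$ and $H-\frac r{N-1}(A-B)$ lie on the segment from $A$ to $B$. Applying (10) to them gives $r\|(A-B)x\|\le M\|Hx\|$. Since $sA=sH+st(A-B)$ and $st\le r$, we obtain $\|sAx\|\le(1+M)\|Hx\|$. By homogeneity this is (b).

**(b)⇒(a).** We prove by induction on $d$ that every convex cone $\mathcal K$ of PSD matrices satisfying (b) lies in a finitely generated cone of PSD matrices. The case $d=1$ is trivial.

Inequality (b) passes to the closure, so assume $\mathcal K$ is closed. Its section of trace one is compact. It therefore suffices to show that each $A_0$ in this section has a neighborhood in $\mathcal K$ lying in a finitely generated PSD cone.

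Let $V$ be the range of $A_0$. With respect to $V\oplus V^\perp$, write

$$
A=\begin{pmatrix}P_A&Q_A\\Q_A^\top&S_A\end{pmatrix},\qquad A_0=\begin{pmatrix}P_0&0\\0&0\end{pmatrix},\qquad P_0\succ0 .
$$

Choose a small simplex $\Sigma$ of positive definite matrices on $V$ with $P_0$ in its interior. If $V=\mathbb R^d$, we are done. Assume otherwise.

*Step 1: passing to the kernel.* Fix $A,B\in\mathcal K$ and $y\in V^\perp$. For $t>0$ put

$$
x_t=-(P_A+P_B+tP_0)^{-1}(Q_A+Q_B)y .
$$

The matrix $A+B+tA_0$ maps $(x_t,y)$ to $\big(0,\ (Q_A+Q_B)^\top x_t+(S_A+S_B)y\big)$. Apply (b) to $A$, $B+tA_0$ and $(x_t,y)$. As $t\to\infty$ we have $x_t\to0$, and we obtain

$$
\|Q_Ay\|^2+\|S_Ay\|^2\le\chi^2\|(S_A+S_B)y\|^2. \tag{11}
$$

*Step 2: two consequences.* First, the convex cone $\{S_A:A\in\mathcal K\}$ satisfies (b) on the smaller space $V^\perp$. By induction there are finitely many unit vectors $q_k\in V^\perp$, independent of $A$, such that

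$$
S_A=\sum_ks_kq_kq_k^\top,\qquad s_k\ge0,\qquad\sum_ks_k=\operatorname{tr}S_A .
$$

Second, taking $B=0$ in (11) gives $\|Q_Ay\|\le\chi\|S_Ay\|$. The map $S_Ay\mapsto Q_Ay$ is thus well defined on the range of $S_A$. Extending it by zero gives $Q_A=M_AS_A$ with $\|M_A\|\le\chi$.

*Step 3: lifting the generators.* Fix finitely many points $p_l\in V$ whose convex hull contains the ball of radius $\chi$ in $V$. Write $M_Aq_k=\sum_l\theta_{kl}p_l$ as a convex combination, and set

$$
A'=\sum_{k,l}s_k\theta_{kl}\begin{pmatrix}p_l\\q_k\end{pmatrix}\begin{pmatrix}p_l\\q_k\end{pmatrix}^{\!\top}.
$$

Then

$$
S_{A'}=S_A,\qquad Q_{A'}=M_AS_A=Q_A,\qquad\|P_{A'}\|\le\max_l\|p_l\|^2\operatorname{tr}S_A .
$$

So the only nonzero block of $A-A'$ is $P_A-P_{A'}$. As $A\to A_0$, this block tends to $P_0$, and hence it lies in $\Sigma$ for all $A\in\mathcal K$ near $A_0$.

Every such $A$ is therefore a nonnegative combination of the vertices of $\Sigma$, extended by zero, and the matrices $(p_l,q_k)(p_l,q_k)^\top$. This is a fixed finite family of PSD matrices, which completes the induction. ∎

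## E Proof of Corollary 1

As $R\to\infty$, we have $\eta_0=\Theta(T^{-1/2})$. By (2), the smallness hypotheses of Theorem 2 and Lemma 3 eventually hold.

**(i)** Under the polytope condition, Theorems 2 and 3 give $\mathcal R_\alpha=\tilde O(1/T)$. If the condition fails, the monotone ratio $\omega(\eta)/\eta$ tends to infinity as $\eta\to0$. The lower bound of Theorem 2 then gives $T\mathcal R_\alpha\to\infty$ on quadratic losses.

It remains to remove the logarithms for quadratic losses, whose gradients are affine. Each client divides its queries among the origin and the $d$ coordinate vectors of length $D$, and interpolates. The largest error $Y$ of these affine estimates, over all clients and all of $\mathcal W$, satisfies $\mathbb EY^2=O(1/T)$.

Let $\hat w\in\mathcal W$ minimize the norm of the averaged estimate, and let $\hat g_j$ be the estimate of client $j$ at $\hat w$. Comparison with $w^*$ gives $\|\nabla F(\hat w)\|\le2Y$. Now (9), (10) and Lemma 1 give $\mathcal R_\alpha=O(1/T)$.

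**(ii)** If $\mathcal C$ has no singular matrix, compactness gives strong convexity, and $\omega(\eta)=O(\eta)$ as in Section 4. So Theorem 2 gives the weight rates in the first two rows. The upper bounds for the models follow from Lemma 1, applied to the gradient estimates of Appendix C. For the lower bounds use Lemma 3(b). In the first row take $\|x\|=\epsilon/(8L)$. In the second take $A$ singular and $x\in\ker A$ with $\|x\|=D$.

In the last row, $\omega$ is semialgebraic by the Tarski–Seidenberg theorem. A positive semialgebraic function of one variable is asymptotic to a constant times a power near zero [20]. Hence $\omega(\eta)=\Theta(\eta^\nu)$, where $\nu<1$ by Theorem 3 and $\nu\ge1/2$ by (2). Theorem 2 gives the weight rate and the upper bound for the models.

Finally, let $(A,B,x)$ attain $\omega(\eta)$, and put $\theta=\|x\|/D$. Since $x/\theta$ is feasible for $\eta/\theta$ and $\omega$ is bounded,

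$$
\omega(\eta)/\theta\le\omega(\eta/\theta)=O\big((\eta/\theta)^\nu\big).
$$

As $\nu<1$, the ratio $\theta$ stays bounded away from zero when $\eta\to0$. Lemma 3(a) then gives $\mathcal R_v=\Omega(T^{-\nu/2})$. ∎
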